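# State Renumbering and the Limits of Lempel-Ziv Automata Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohri, Riley and Suresh introduced the compression algorithm LZA and the $\ell$-memory model of random automata with $n$ states and $m$ labels. Their universality guarantee requires $m^\ell\le\log\log n$. For every fixed $m\ge2$, we determine how far it extends when the encoder may first renumber the states: some renumbering rule makes LZA universal if and only if $m^\ell=o(\log^2n/\log\log n)$. In this range we compute the numbering in polynomial time. At every positive constant multiple of the threshold, there are $\ell$-memory sources of entropy at most $n\log n$ on which LZA writes $\Omega(n^2)$ bits under every numbering. The lower bound extends to every scheme that describes each row of the transition matrix separately, by constants and by copies from the same columns of other rows. Breadth-first numbering already fails once $m^\ell$ exceeds a constant multiple of $\log n$.

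## 1 Introduction

The states of a large automaton usually have arbitrary numbers, and changing these numbers can greatly change the size of a compressed file. Practical compressors therefore begin by reordering their input, for example by breadth-first search [2] or recursive bisection [9]. They then encode each adjacency list, often by copying from lists already seen [1, 5, 8].

For sequences, Lempel-Ziv parsing approaches the entropy of every stationary ergodic source [7, 14], and the amount of memory at which dictionary methods stop attaining the empirical entropy is known [10]. A sequence, however, comes in a fixed order. An automaton has $n!$ numberings, and the encoder may choose one after seeing the data. How much can this choice achieve?

Mohri, Riley and Suresh [13] provide a setting for the question. In their $\ell$-memory model, the transitions leaving a state depend on the words of length at most $\ell$ that lead to it. Their main theorem states that the Lempel-Ziv variant LZA is universal when $2^{m^\ell}=o(\log n/\log\log n)$. Their implementation renumbers the states in breadth-first order. Later work on universal graph compression, such as [4], treats other models with other codes. We know of no published improvement of this condition.

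We obtain three results for fixed $m\ge2$.

(i) A polynomial-time renumbering makes LZA universal whenever $m^\ell=o(\log^2n/\log\log n)$.

(ii) No renumbering goes further. If $m^\ell\ge\epsilon\log^2n/\log\log n$ for a fixed $\epsilon>0$, some source of entropy at most $n\log n$ forces $\Omega(n^2)$ bits under every numbering. This is within a constant factor of storing the uncompressed matrix.

(iii) With the given numbering or the breadth-first one, the same failure occurs as soon as $m^\ell\ge41m^3\log n$.

In terms of memory, the guarantee of [13] ends near $\ell=\log_m\log\log n$, and breadth-first numbering fails by $\log_m\log n+O(1)$. The exact limit of renumbering is
$$\ell=2\log_m\log n-\log_m\log\log n-\omega(1).$$

The square of the logarithm comes from set disjointness. Our renumbering adapts the universe-shrinking step of Babai, Frankl and Simon [3] for product distributions, in the two-round form of Bottesch, Gavinsky and Klauck [6, Theorem 19]; see also [11]. The position of a destination state acts as the first message, and the dictionary index carries the second. The lower bound needs a different argument, because reordering the source states also changes the cost of the indices.

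Section 2 fixes notation and Section 3 recalls the model. Section 4 gives the renumbering algorithm, and Section 5 the lower bounds. All proofs are in the appendices.

## 2 Automata and transition matrices

An automaton $A$ has states $Q=[n]$, an alphabet $\Sigma$ of size $m\ge2$, and a set of transitions $(q,a,q')\in Q\times\Sigma\times Q$. As in [13], we compress the transition set, which we identify with $A$. Initial and final states take $O(n)$ further bits.

The *transition matrix* is the binary $n\times mn$ matrix with a one in row $q$ and column $(q',a)$ when $(q,a,q')\in A$. Its columns are ordered lexicographically.

Logarithms are in base 2, $n$ is sufficiently large, and implied constants may depend on $m$. We write
$$L=\log n,\qquad N=m^\ell,\qquad \Delta=\frac{n^2\log L}{L}.$$

The *history* $h_q$ is the set of words labelling the paths of length at most $\ell$ that end at $q$. The paths may start anywhere. Put
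$$S_q=\{w\in h_q:|w|<\ell\},\qquad T_{a,q'}=\{w:|w|<\ell,\ wa\notin h_{q'}\}.$$
These sets lie in a universe of at most $N$ words. A triple $(q,a,q')$ is *admissible* for $A$ if $S_q\cap T_{a,q'}=\emptyset$.

Every transition of $A$ is admissible. By induction on word length, in any automaton made of admissible triples, the history of $q$ is contained in $h_q$. In particular, adding all admissible triples to $A$ changes no history. We call the result the *saturation* of $A$.

## 3 Random automata compression

### 3.1 Probabilistic model

Let $d_{qa}$ be the number of transitions leaving $q$ with label $a$. An *$\ell$-memory source* has parameters $\theta(h,a)\in[0,1]$ and probabilities
$$p(A)=\frac1Z\prod_{q,a}\theta(h_q,a)^{d_{qa}}\bigl(1-\theta(h_q,a)\bigr)^{n-d_{qa}},$$
where $Z>0$ is the normalizing constant and $0^0=1$.

This is the model of [13, Section 3.1]. We identify paths with their labels, following the count of histories in [13, Appendix C]. The parameters do not depend on state numbers, so isomorphic automata are equally likely.

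### 3.2 Entropy and coding schemes

Let $\ell=\ell(n)$. Following [13], a code with length function $l$ is *universal* if
$$\limsup_{n\to\infty}\ \sup_p\ \frac{\mathbb E_p[l(A)]-H(p)}{n^2}=0,$$
where $p$ ranges over the $\ell$-memory sources on $n$ states. The worst source may thus depend on $n$.

Let $n_{qa}$ be the number of admissible triples $(q,a,\cdot)$, and let $H_2$ be the binary entropy. Define
$$\widehat H(A)=\sum_{q,a:\ n_{qa}>0}n_{qa}H_2(d_{qa}/n_{qa}).$$

**Lemma 1 (Appendix A).** *For every $\ell$-memory source and every $A$,*
$$\log\frac1{p(A)}\ge\widehat H(A)-2nNL-nm\log(n+1).$$

The analysis in [13] uses the inequality $Z\ge1$. This fails for some sources, including those of Section 5. Lemma 1 does not need it.

## 4 Algorithm for state renumbering

### 4.1 LZA

LZA visits the rows one at a time and parses the sorted list of pairs $(q',a)$ in each row. Its dictionary starts with the empty list, which has index 0. A *phrase* consists of the longest dictionary element that is a prefix of the unparsed list, called its *parent*, followed by one more pair. The phrase enters the dictionary with the next free index. If the remainder of a row is already in the dictionary, it is written in $O(L)$ bits and is not counted as a phrase.

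For each row, LZA writes the degree, the sorted parent indices, and the sorted destinations and the labels of the last pairs of the phrases. The two sorted lists are written as Elias-delta coded differences. A difference $g\ge0$ costs between $\log(g+1)$ and $\log(g+1)+O(\log L)$ bits.

In [13] the visiting order is breadth-first. Except in Theorem 10, our bounds hold for every visiting order.

Let $D$ be the set of phrases. We identify a phrase with a pair $(I,y)$, where $I$ is the interval of columns from its first transition to its last, and $y\in\{0,1\}^I$ is the content of its row on $I$. The next lemma is a form of Ziv's inequality [7].

**Lemma 2 (Appendix B).** *For every automaton, $|D|=O(n^2/L)$. If $\mu_I$ is any probability distribution on $\{0,1\}^I$ for each interval $I$, possibly depending on $A$, then*
$$l_{\rm LZA}(A)\le\sum_{(I,y)\in D}\log\frac1{\mu_I(y)}+O(\Delta).$$

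### 4.2 Grouping the destinations

Lemma 2 lets us spend $o(L)$ bits per phrase on specifying which cells are admissible. Specifying all of $S_q$ can take about $N$ bits. We therefore place together destinations for which a small part of $S_q$ usually suffices.

Set
$$\rho=\frac{N\log L}{L^2},\qquad G=\lceil1/\rho\rceil,\qquad s=\left\lceil\frac{2mN\log(2mG)}{L}\right\rceil,$$
and assume $\rho\le1/2$. Given sets of words $U_a$, call a state $q$ *$a$-large* if $|S_q\setminus U_a|>s$. Call $q'$ *$a$-unsettled* if $(q,a,q')$ is admissible for more than $n/G$ states $q$ that are $a$-large.

> **Algorithm RENUMBER**
>
> **Input:** an automaton $A$ and the memory $\ell$. **Output:** a numbering of its states.
>
> Repeat until every state has a new number:
> 1. Let $C$ be the set of states without a new number. Set $U_a=\emptyset$ for all $a$.
> 2. While, for some $a$, at least $|C|/(2m)$ states of $C$ are $a$-unsettled:
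>    - Choose an $a$-large state $q\in Q$ with the most admissible triples $(q,a,q')$, $q'\in C$.
>    - Replace $C$ by the set of these $q'$, and $U_a$ by $U_a\cup S_q$.
> 3. Form a *group* from the states of $C$ that are unsettled for no label. Give them the next consecutive numbers.

**Lemma 3 (Appendix C).** *If $\rho\le1/2$, RENUMBER runs in polynomial time and forms $O(\sqrt n\,L)$ groups. Let $q'$ belong to a group formed with the sets $U_a$. Then, for every $a$, we have $U_a\cap T_{a,q'}=\emptyset$, and $(q,a,q')$ is admissible for at most $n/G$ states $q$ with $|S_q\setminus U_a|>s$.*

### 4.3 Proof of optimality

Let $\mathrm{LZA}_R$ run RENUMBER, write the permutation in $n\lceil L\rceil$ bits, and apply LZA to the renumbered automaton. The three lemmas give a bound for each individual automaton.

**Theorem 4 (Appendix D).** *If $\rho=m^\ell\log\log n/\log^2n\le1/2$, then for every $\ell$-memory source $p$ and every $A$,*
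$$l_{\mathrm{LZA}_R}(A)\le\log\frac1{p(A)}+O\!\left(n^2\left(\rho\log\frac1\rho+\frac{\log\log n}{\log n}\right)\right).$$

## 5 Lower bounds

### 5.1 Reference schemes

A *reference scheme* $\Psi$ maps a row number $i\in[n]$ and a binary string to one instruction for each of the $mn$ columns. An instruction is "0", "1", or "equal to the cell of row $i'$ in this column", where $i'\ne i$.

The string *describes* row $i$ of a matrix if all its instructions are true. The *cost* of the matrix is the sum, over its rows, of the lengths of their shortest descriptions. A row with no description has infinite cost.

A row may refer to any number of other rows, and $\Psi$ may be an arbitrary function. The restrictions are that copies stay within a column, and that the instructions depend only on the row number and the string.

A dictionary index in LZA has no meaning without the earlier rows. Nevertheless, LZA can be simulated by a reference scheme.

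**Lemma 5 (Appendix E).** *There is a reference scheme $\Psi_0$ under which the transition matrix of every automaton $A$, with its rows in visiting order, has cost at most $2\,l_{\rm LZA}(A)+O(\Delta)$.*

### 5.2 Hard automata

Reordering lets the encoder convey $O(L)$ free bits per column. To overcome this, we construct blocks of $O(L)$ rows on which any prescribed instructions hold in a random column with probability $O(n^{-12})$.

**Lemma 6 (Appendix F).** *Fix $0<\kappa\le1$, and let $K=\lfloor\kappa L^2/\log L\rfloor$ and $t=\lceil12L\rceil$. For large $n$ there are an integer $k=\Theta_\kappa(L)$ and sets $X_1,\dots,X_{n'}\subseteq[K]$, with $n'=k\lfloor n/(3k)\rfloor$ and the indices divided into blocks of size $k$, that have the following property.*

*Put $f_i(Y)=\mathbb I(X_i\cap Y=\emptyset)$. Let $B$ be a block, and for each $i\in B$ let $g_i$ be the constant 0, the constant 1, or some $f_{i'}$ with $i'\ne i$. If $Y$ is the set of values of $t$ independent uniform samples from $[K]$, then*
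$$\Pr\bigl[f_i(Y)=g_i(Y)\text{ for all }i\in B\bigr]\le2^{1-t}.$$

Next we place a disjointness matrix inside an $\ell$-memory source. The parameters of a source do not directly control how many states have each history. We therefore use histories that force one another to appear. Fix distinct labels $\mathtt a,\mathtt b$.

**Lemma 7 (Appendix G).** *Let $n$ be large, $2\le n'\le n/3$, $K\le L^2$, and $m^\ell\ge m^3(K+4\lceil L\rceil)$. Fix $X_1,\dots,X_{n'}\subseteq[K]$. For all $Y_1,\dots,Y_{n'}\subseteq[K]$ there is an automaton $A^*$, on a fixed set of $n$ states that includes $r_1,\dots,r_{n'},c_1,\dots,c_{n'}$ and a root, such that:*

1. *$(r_i,\mathtt a,c_j)\in A^*$ if and only if $X_i\cap Y_j=\emptyset$.*
2. *The other cells of the columns $(c_j,\mathtt a)$ do not depend on $Y_1,\dots,Y_{n'}$.*
3. *The root has no incoming transition and exactly one transition to each other state. Its row does not depend on $Y_1,\dots,Y_{n'}$.*
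4. *Some $\ell$-memory source with entropy at most $n\log n$ produces a renumbering of $A^*$ with probability at least $1-1/n$.*

### 5.3 The threshold

**Theorem 8 (Appendix H).** *Fix $m\ge2$ and $\epsilon>0$. There is $c>0$ such that the following holds for all large $n$ and all $\ell$ with $m^\ell\ge\epsilon\log^2n/\log\log n$.*

*For every reference scheme there is an $\ell$-memory source with $H(p)\le n\log n$ whose transition matrix, with probability at least $1-1/n$, has cost at least $cn^2$ under every order of its rows and columns.*

*In particular, there is such a source on which, with probability at least $1-1/n$, LZA writes at least $cn^2/3$ bits under every numbering and every visiting order.*

A *renumbering rule* assigns a numbering to each automaton, with no limit on computation. As in $\mathrm{LZA}_R$, the permutation is written along with the output of LZA.

**Corollary 9.** *For fixed $m\ge2$, some renumbering rule makes LZA universal for $\ell$-memory sources if and only if*
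$$m^\ell=o\!\left(\frac{\log^2n}{\log\log n}\right).$$

Indeed, if $\rho\to0$, we take expectations in Theorem 4. Otherwise $\rho\ge\epsilon$ for some $\epsilon>0$ and infinitely many $n$, and Theorem 8 applies.

These results locate the threshold; we do not claim that the rate in Theorem 4 is optimal below it. The lower bound concerns LZA and reference schemes, and not arbitrary codes.

### 5.4 Comparison with breadth-first numbering

The range in Corollary 9 cannot be reached with the numberings used in [13].

**Theorem 10 (Appendix I).** *Fix $m\ge2$. For large $n$ and $m^\ell\ge41m^3\log n$, there is an $\ell$-memory source with $H(p)\le n\log n$ for which the following holds with probability $1-o(1)$. Exactly one state reaches all the others, and LZA, searching breadth-first from that state, writes at least $n^2/40$ bits. This holds both with the given numbering and after breadth-first renumbering.*

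The variant $\mathrm{LZA}_S$ of [13] also codes transitions to newly discovered states separately. Started at the root of $A^*$, this only empties the root's row before parsing. Properties 1 and 2 of Lemma 7 are preserved, so the lower bounds for LZA in Theorems 8 and 10 apply to it as well.

## References

[1] M. Adler and M. Mitzenmacher. Towards compressing web graphs. *DCC*, 2001.

[2] A. Apostolico and G. Drovandi. Graph compression by BFS. *Algorithms* 2, 2009.

[3] L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.

[4] A. Bhatt, Z. Wang, C. Wang and L. Wang. Universal graph compression: stochastic block models. arXiv:2006.02643.

[5] P. Boldi and S. Vigna. The WebGraph framework I: compression techniques. *WWW*, 2004.

[6] R. Bottesch, D. Gavinsky and H. Klauck. Correlation in hard distributions in communication complexity. *RANDOM*, 2015. arXiv:1508.05189.

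[7] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[8] M. Danisch, I. Panagiotas and L. Tabourier. Compressing bipartite graphs with a dual reordering scheme. arXiv:2209.12062.

[9] L. Dhulipala, I. Kabiljo, B. Karrer, G. Ottaviano, S. Pupyrev and A. Shalita. Compressing graphs and indexes with recursive graph bisection. *KDD*, 2016.

[10] M. Gańczorz. Entropy lower bounds for dictionary compression. *CPM*, 2019.

[11] Z. Hunter, A. Milojević, B. Sudakov and I. Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490.

[12] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity* 8, 1999.

[13] M. Mohri, M. Riley and A. T. Suresh. Automata and graph compression. *ISIT*, 2015. arXiv:1502.07288.

[14] J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Transactions on Information Theory* 24, 1978.

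## A Proof of Lemma 1

For each $q'$ and each nonempty word $wa\in h_{q'}$, mark one transition $(q,a,q')\in A$ with $w\in h_q$. At most $2nN$ transitions are marked. Let $v_{qa}$ of them leave $q$ with label $a$.

Consider any set of admissible triples that contains the marked ones. Its histories are contained in those of $A$, by Section 2. They also contain those of $A$, by induction on word length. If the set has the same degrees $d_{qa}$, it therefore has probability $p(A)$. Counting these sets gives
$$\frac1{p(A)}\ge\prod_{q,a}\binom{n_{qa}-v_{qa}}{d_{qa}-v_{qa}}\ge n^{-2nN}\prod_{q,a}\binom{n_{qa}}{d_{qa}},$$
where we used $\binom ud\le n\binom{u-1}{d-1}$ for $1\le d\le u\le n$. The standard bound $\binom ud\ge2^{uH_2(d/u)}/(u+1)$ completes the proof. ∎

## B Proof of Lemma 2

By concavity, and because $x\log(1+M/x)$ increases with $x$, any $O(n^2/L)$ nonnegative numbers $g_i$ with sum $O(n^2)$ satisfy
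$$\sum_i\log(g_i+1)=O(\Delta).\tag{1}$$

The phrases are distinct, and an interval is determined by its first column and its length. Hence
$$\sum_{(I,y)\in D}\frac{\mu_I(y)}{|I|(|I|+1)}\le mn.$$
Jensen's inequality gives
$$|D|\log\frac{|D|}{mn}\le\sum_{(I,y)\in D}\left(\log\frac1{\mu_I(y)}+2\log(|I|+1)\right).\tag{2}$$

The intervals of one row are disjoint, so $\sum|I|\le mn^2$. For uniform $\mu_I$, the right side of (2) is at most $3mn^2$. If $|D|\ge n^{3/2}$, the left side is at least $|D|L/3$. Thus $|D|=O(n^2/L)$ in either case.

There are $|D|$ differences of parent indices. They sum to at most $|D|$ in each row, and so to at most $n|D|$ overall. By concavity they cost at most $|D|\log(n+1)+O(\Delta)$ bits. The differences of destinations sum to at most $n^2$ and cost $O(\Delta)$ by (1). Labels, degrees and remainders cost $O(|D|+nL)$. Therefore
$$l_{\rm LZA}(A)\le|D|L+O(\Delta)=|D|\log\frac{|D|}{mn}+|D|\log\frac{mn^2}{|D|}+O(\Delta).$$
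By (1), both the middle term and $\sum\log(|I|+1)$ are $O(\Delta)$. Now apply (2) with the given distributions. ∎

## C Proof of Lemma 3

Step 2 preserves the property that $U_a\cap T_{a,q'}=\emptyset$ for all $a$ and all $q'\in C$. The bound on large states is the condition imposed in step 3.

At an iteration of step 2, at least $|C|n/(2mG)$ admissible triples with label $a$ lead from $a$-large states into $C$. The chosen state therefore retains at least a fraction $1/(2mG)$ of $C$.

Each iteration increases $\sum_a|U_a|$ by more than $s$. The number of iterations is thus at most
$$\frac{mN}s\le\frac{L}{2\log(2mG)},$$
and step 2 retains at least a fraction $n^{-1/2}$ of $C$ in total. Step 3 retains more than half of the rest.

Each group therefore contains at least a fraction $1/(2\sqrt n)$ of the states still to be numbered, so there are $O(\sqrt n\,L)$ groups. Since $N\le L^2$, the histories can be computed in polynomial time by induction on word length. The remaining steps also take polynomial time. ∎

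## D Proof of Theorem 4

Define $\mu_I$ by the following experiment on the renumbered columns.

1. For each label $a$, choose $\tau_a$ uniformly from $\{1/G,\dots,(G-1)/G\}$.
2. For each label and each group whose columns meet $I$, choose a *hint* uniformly. A hint is either the symbol $\bot$ or a set of at most $s$ words of length less than $\ell$.
3. Generate the cells independently. Cell $(q',a)$ is one with probability $\tau_a$ if its hint is a set disjoint from $T_{a,q'}$, and with probability $1/G$ otherwise.

For a phrase in row $q$, we bound $\mu_I(y)$ from below by keeping one outcome of steps 1 and 2. Take $\tau_a$ nearest to $d_{qa}/n_{qa}$, arbitrarily if $n_{qa}=0$. For each group, take the hint $S_q\setminus U_a$ if it has at most $s$ elements, and $\bot$ otherwise. We sum the negative log-probabilities over all phrases.

*The choices.* In each row, the number of intersecting phrase–group pairs is at most the number of phrases plus the number of groups. In total there are at most $|D|+O(n^{3/2}L)=O(n^2/L)$ such pairs. There are at most $(N+1)^s+1$ hints, and $N,G\le L^2$. The choices therefore contribute
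$$O\!\left(\frac{n^2}L(\log G+s\log L)\right)=O(n^2\rho\log G+\Delta).$$

*Admissible cells whose hint is a set.* Since $U_a\cap T_{a,q'}=\emptyset$, these are exactly the cells that fall under the first case of step 3. With $x=d_{qa}/n_{qa}$, the binary relative entropy satisfies
$$\mathrm{KL}(x\|\tau_a)\le\frac{(x-\tau_a)^2}{\tau_a(1-\tau_a)}\log e=O(1/G).$$
Charging every admissible cell with parameter $\tau_a$ can only increase the sum. These cells thus contribute at most $\widehat H(A)+O(n^2/G)$.

*The other cells.* A zero costs $O(1/G)$. A one costs $\log G$, and it is an admissible cell with hint $\bot$. By Lemma 3 each column has at most $n/G$ such cells. The contribution is $O(n^2(\log G)/G)$.

We have $1/G\le\rho$ and $\log G=O(\log(1/\rho))$. Lemma 2 now gives
$$l_{\mathrm{LZA}_R}(A)\le\widehat H(A)+O\bigl(n^2\rho\log(1/\rho)+\Delta\bigr).$$
The error term in Lemma 1 is $O(nL^3)=O(\Delta)$, and the theorem follows. ∎

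## E Proof of Lemma 5

Number the cells from 1 to $mn^2$, row by row in visiting order. Let $z_r$ be the first cell of the phrase with index $r$, and let $e_r$ be the length of its interval. With $z_0=0$, the sequence $z_r$ is strictly increasing.

A description of a row lists *copies* $(z,e)$ and columns that are set to one. A copy transfers the $e$ cells starting at cell $z$ to the same columns of the current row. All other cells are zero. Strings that do not encode valid instructions are mapped to the all-zero instructions.

Each phrase gives a one at its last transition and, if its parent is $r\ge1$, the copy $(z_r,e_r)$. The parent starts in the same column as the phrase. It therefore comes from an earlier row, and the nonzero parents within a row are distinct. The remainder of a row gives at most one more copy.

We must encode the numbers $z_r$ without access to the dictionary. Call $r$ *exceptional* if
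$$z_r-z_{r'}>L^4(r-r')\quad\text{for some }0\le r'<r.$$
We count these indices by the covering argument of the Hardy–Littlewood maximal inequality. Take the largest exceptional $r$ and a witness $r'$, then the largest exceptional index that is at most $r'$, and so on. The resulting intervals $(r',r]$ cover all exceptional indices, and the intervals $(z_{r'},z_r]$ are disjoint. So at most $mn^2/L^4$ indices are exceptional.

Phrases with the same parent end in different columns, so at most $L^2$ of them have $|I|\le L^2$. At most $mn^2/L^2$ phrases in all have $|I|>L^2$. Hence at most $2mn^2/L^2$ phrases have an exceptional parent. We write their copies, the remainders and the list sizes directly, in $O(L)$ bits each. This takes $O(\Delta)$ bits.

Sort the other copies of each row by $z_r$. Write the successive differences, starting from $z_0$, in the Elias-gamma code, which uses at most $2\log g+1$ bits for $g\ge1$. If $r'$ precedes $r$ in this list, the difference costs at most
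$$2\log(r-r')+8\log L+1$$
bits. Now $r-r'$ is a sum of consecutive differences $g$ written by LZA, and $\log\sum g\le\sum\log(g+1)$. Different copies use disjoint runs of differences. The total is therefore at most $2\,l_{\rm LZA}(A)+O(\Delta)$.

Finally, use the same code for the lengths of these copies and for the differences between the columns set to one. These are $O(|D|)$ numbers with sum $O(n^2)$, so they cost $O(\Delta)$ by (1). ∎

## F Proof of Lemma 6

**Construction.** Choose the constants
$$\eta=4^{-2500/\kappa},\qquad\alpha=\frac{\eta^2}{150},\qquad\xi=\frac{\alpha\kappa}{5000},\qquad\beta=2^{-4/\xi},\qquad d=\left\lceil\frac1{\beta\xi^2}\right\rceil.$$
Let $b=\lfloor\kappa L/200\rfloor$, $k=db$ and $v=\lceil3L/\log L\rceil$. For large $n$,
$$t/b\le2500/\kappa,\qquad(1-1/b)^t\ge\eta,\qquad64bv\le K\le b^2.$$

Independently for each block $B$ and each $x\in[K]$, choose a uniform $d$-element subset $\Gamma_B(x)\subseteq B$. For $i\in B$ let $X_i=\{x:i\in\Gamma_B(x)\}$. With probability $1-o(1)$:

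- **(P1)** $|X_i\cap X_{i'}|\le v$ for all $i\ne i'$.
- **(P2)** For every block $B$ and every $J\subseteq B$, all but at most $\beta K$ elements $x$ satisfy $\bigl||\Gamma_B(x)\cap J|-|J|/b\bigr|\le\xi d$.

For (P1), each $x$ lies in both sets with probability at most $b^{-2}$, independently. A given pair fails with probability at most $\binom Kv b^{-2v}\le1/v!=n^{-3+o(1)}$.

For (P2), the variable $|\Gamma_B(x)\cap J|$ is hypergeometric, with mean $|J|/b$ and variance at most $d/4$. By Chebyshev's inequality, a given $x$ fails with probability at most $\beta/2$. By Hoeffding's inequality, more than $\beta K$ elements fail with probability at most $e^{-\beta^2K/2}$. There are only $2^{O_\kappa(L)}$ pairs $(B,J)$, and $K/L\to\infty$.

Fix sets satisfying (P1) and (P2), a block $B$, and the functions $g_i$. Write $\Gamma=\Gamma_B$, and let $x_1,\dots,x_t$ be the samples. For $P\subseteq[t]$ put $\bar P=[t]\setminus P$, $Y_P=\{x_j:j\in P\}$, and
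$$W(P)=\{i\in B:f_i(Y_P)=0\}=\bigcup_{j\in P}\Gamma(x_j),\qquad W'(P)=\{i\in B:g_i(Y_P)=0\}.$$
Both $W$ and $W'$ preserve the union of two sets. We must bound the probability that $W([t])=W'([t])$. We define two events, each failing with probability at most $2^{-t}$, that together exclude this equality.

**First event: sets shrink at the expected rate.** Fix $J\subseteq B$, and remove from it the sets $\Gamma(x)$ for $u\le t$ independent samples $x$, one at a time. Let $J_j$ be what remains after $j$ steps.

The error $|J_j|-(1-1/b)|J_{j-1}|$ has absolute value at most $d$. By (P2), its absolute value exceeds $\xi d$ with conditional probability at most $\beta$. This happens at more than $\xi t$ steps with probability at most $2^t\beta^{\xi t}=2^{-3t}$. Otherwise,
$$\bigl||J_u|-(1-1/b)^u|J|\bigr|\le2\xi dt\le\alpha k.$$

Apply this to the samples in $\bar P$, conditionally on those in $P$. Except with probability $3\cdot2^t\cdot2^{-3t}\le2^{-t}$, we obtain
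$$\bigl||J\setminus W(\bar P)|-(1-1/b)^{|\bar P|}|J|\bigr|\le\alpha k\tag{3}$$
for all $P\subseteq[t]$ and all $J\in\{B,\ W'(P)\setminus W(P),\ W(P)\setminus W'(P)\}$.

**Second event: few samples are bad.** Call $i\in\Gamma(x)$ *shared at $x$* if $g_i=f_{i'}$ and $x\in X_{i'}$. By (P1) there are at most $kv$ such pairs $(i,x)$. Call $x$ *bad* if more than $d/4$ indices are shared at $x$.

There are at most $4kv/d=4bv\le K/16$ bad elements. Except with probability $2^t16^{-t/2}=2^{-t}$, at least $t/2$ samples are not bad.

Suppose that both events hold and that $W([t])=W'([t])$.

**The two maps nearly agree on every subset.** For any $P$, the set $J=W'(P)\setminus W(P)$ is contained in $W(\bar P)$. By (3),
$$|W'(P)\setminus W(P)|\le\alpha k/\eta.\tag{4}$$
The set $J=W(P)\setminus W'(P)$ is contained in $W'(\bar P)$. Applying (4) to $\bar P$ gives $|J\setminus W(\bar P)|\le\alpha k/\eta$. Then (3) gives $|J|\le2\alpha k/\eta^2$. Consequently,
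$$|W(P)\mathbin{\triangle}W'(P)|\le3\alpha k/\eta^2=k/50\quad\text{for every }P.\tag{5}$$

**Some subset violates (5).** Let $P_0$ consist of $u=\lfloor b/4\rfloor\le t/2$ positions whose samples are not bad. Then $k/5\le du\le k/4$. Using (3) with $J=B$ and $\bar P=P_0$,
$$|W(P_0)|\ge k\left(\frac ub-\frac{u^2}{2b^2}\right)-\alpha k\ge\frac78du-\alpha k\ge\frac34du.$$

The sets $\Gamma(x_j)$, $j\in P_0$, have total size $du$. So at least $2|W(P_0)|-du\ge du/2$ indices $i$ lie in $\Gamma(x_j)$ for exactly one $j\in P_0$. At most $du/4$ of them are shared at that sample. This leaves at least $du/4\ge k/20$ indices.

Take such an index $i$ and its position $j$. For $P\subseteq P_0$, we have $i\in W(P)$ exactly when $j\in P$. In contrast, adding or removing $j$ does not change whether $i\in W'(P)$. For a uniformly random $P\subseteq P_0$, the index $i$ therefore lies in $W(P)\mathbin{\triangle}W'(P)$ with probability $1/2$.

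Hence some $P$ has $|W(P)\mathbin{\triangle}W'(P)|\ge k/40$, contradicting (5). ∎

## G Proof of Lemma 7

**The automaton.** Let $\Lambda_1,\Lambda_2$ be sets of size $2\lceil L\rceil$, disjoint from each other and from $[K]$. Put $\Omega=\Lambda_1\cup\Lambda_2\cup\bigcup_iX_i$. Let $\lambda$ be the least integer with $m^{\lambda-1}\ge|\Omega|$. By hypothesis $\lambda+2\le\ell$. Assign to the elements $x\in\Omega$ distinct words $u_x$ of length $\lambda$ that end in $\mathtt b$.

The *tree states* are the prefixes of these words, joined by the transitions $(w,a,wa)$. There are $O(L^3)$ of them. The root is the empty word, and the leaves are the words $u_x$.

All other states are *cycle states*. In cyclic order they are $r_1,\dots,r_{n'}$, then at least one padding state, then $c_1,\dots,c_{n'}$. Write $y^-$ for the predecessor of $y$ in this order.

Give the cycle states distinct *tags*, which are sets of size $\lceil L\rceil$. The tags of the $r_i$ lie in $\Lambda_1$, and the other tags lie in $\Lambda_2$. This is possible because $\binom{2\lceil L\rceil}{\lceil L\rceil}\ge n$. We use a complementary pair of tags in each $\Lambda_e$, so that the tags cover it. Let $F_y$ be the tag of $y$, together with $X_i$ if $y=r_i$.

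Add the following transitions, all labelled $\mathtt a$:

- $u_x\to y$ for each cycle state $y$ and each $x\in F_y$;
- $y^-\to y$ for each cycle state $y$;
- $r_i\to c_j$ whenever $X_i\cap Y_j=\emptyset$;
- $w\to c_j$ for each $j$ and each tree state $w$ that is not a leaf.

Call this automaton $A^0$, and let $A^*$ be its saturation.

**Its histories.** In $A^0$, every path ending at a tree state lies in the tree, and every transition into a cycle state is labelled $\mathtt a$. Hence:

- **(H1)** The history of a tree state is the set of its suffixes. The word $u_x$ occurs only in the history of the leaf $u_x$.
- **(H2)** $u_x\mathtt a\in h_y$ exactly when $y$ is a cycle state with $x\in F_y$. The word $u_x\mathtt b$ occurs in no history.
- **(H3)** $u_x\mathtt{aa}\in h_y$ exactly when $x\in F_z$ for some cycle state $z$ with a transition to $y$ in $A^0$.

In particular, the $n$ histories are distinct. We also have:

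- **(H4)** If $y,z$ are cycle states, the tags of $z$ and $y^-$ lie in the same $\Lambda_e$, and $(z,\mathtt a,y)$ is admissible, then $z=y^-$.

Indeed, $y^-$ is the only cycle state that has its tag in this $\Lambda_e$ and a transition to $y$ in $A^0$. By (H2) and (H3), admissibility puts the tag of $z$ inside that of $y^-$. Tags are distinct and have equal size, so $z=y^-$.

**Properties 1–3.** If $x\in X_i\cap Y_j$, then $u_x\mathtt a\in h_{r_i}$, while $u_x\mathtt{aa}\notin h_{c_j}$ by (H3). So $(r_i,\mathtt a,c_j)$ is not admissible. This proves property 1.

Consider the other cells in column $(c_j,\mathtt a)$ of $A^*$. A tree state that is not a leaf has a one. A leaf $u_x$ has a one exactly when $x\in F_{c_j}$, by (H2). A cycle state other than the $r_i$ has a one exactly when it is $c_j^-$, by (H4). This proves property 2.

The history of the root contains only the empty word. So in $A^*$ the root has no incoming transition, and it has an $a$-transition to $y$ exactly when $a\in h_y$. Each other state has exactly one such label, which does not depend on the $Y_j$. This proves property 3.

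**The source.** Let $0<\zeta<1$. Call a history *full* if it contains all words of length at most $\ell$. For every label $a$, set
$$\theta(h,a)=\begin{cases}1-\zeta&\text{if $h$ is the history of a cycle state},\\1-\zeta^3&\text{if $h$ is the history of a tree state},\\0&\text{if $h$ is full},\\1&\text{otherwise}.\end{cases}$$

Let $A$ have positive probability. A state in the last case would have loops with every label, and hence a full history, which is a contradiction. A state with full history would need a predecessor whose history contains $u_x\mathtt b$. By (H2) that predecessor would also have full history, but such states have no outgoing transitions.

So every state of $A$ has the history of a unique state of $A^0$, which we call its *type*. Conversely, for fixed $n$ and $\zeta\to0$, every automaton with this property has unnormalized weight $(1+o(1))\zeta^{\phi(A)}$. Here $\phi(A)$ counts the zeros of the transition matrix, with those in rows of tree type counted three times. Thus $p$ tends to the uniform distribution on the automata with this property that minimize $\phi$.

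**The minimizers.** We have $\phi(A^*)\le mn^2+O(nL^3)$. Suppose all states of $A$ have tree types. By (H1), every transition then increases the length of the type. At least half of the cells are zero, and $\phi(A)\ge3mn^2/2$. So a minimizer has a state of some cycle type $y$.

Choose $x$ in the tag of $y^-$. The history of that state contains $u_x\mathtt{aa}$, so the state has an $\mathtt a$-predecessor whose history contains $u_x\mathtt a$. By (H2) and (H4), this predecessor has type $y^-$. Going around the cycle, we find that all cycle types occur.

Every $x\in\Omega$ lies in some $F_y$. Hence $u_x$ labels a path in $A$, and by (H1) every leaf type occurs. A state of tree type $wa$ has an $a$-predecessor whose history contains $w$ and no word of length $|w|+1$. The only such type is $w$. So all tree types occur too.

There are $n$ types and $n$ states, so each type occurs exactly once. After renumbering, the minimizer has the histories of $A^0$ and is therefore contained in $A^*$. By minimality it equals $A^*$.

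Thus $p$ tends to the uniform distribution on the $n!$ renumberings of $A^*$. Since $\log n!<n\log n$, property 4 holds for small enough $\zeta$. By continuity, it also holds after a small perturbation that puts all parameters strictly between 0 and 1. ∎

## H Proof of Theorem 8

Take the sets $X_i$ of Lemma 6 with $\kappa=\min\{1,\epsilon/(2m^3)\}$. The hypotheses of Lemma 7 then hold for large $n$. Draw $Y_1,\dots,Y_{n'}$ independently, each distributed as $Y$ in Lemma 6, and form $A^*$.

Fix the following data:

- an order of the rows, in at most $2^{nL}$ ways;
- the positions of the columns $(c_j,\mathtt a)$, in at most $(mn)^{n/3}\le2^{nL/2}$ ways;
- a block $B$, in at most $n$ ways;
- strings of total length at most $nL$ for the rows $r_i$, $i\in B$, in at most $(nL+1)^k2^{nL}$ ways.

Since $k=O_\kappa(L)$, there are at most $2^{3nL}$ choices in all.

These data determine the instruction for each cell in a row $r_i$, $i\in B$, and a column $(c_j,\mathtt a)$. By Lemma 7, the cell equals $f_i(Y_j)$, and the instruction predicts either a constant or $f_{i'}(Y_j)$ with $i'\ne i$. By Lemma 6 and the independence of the $Y_j$, all these instructions are true with probability at most
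$$2^{(1-t)n'}=2^{-(4-o(1))nL}.$$

By the union bound, there are sets $Y_j$ for which no choice of the data succeeds. For these sets, every block costs more than $nL$ bits under every order. The matrix therefore has cost at least
$$\frac{n'}k\,nL\ge cn^2,$$
where $c>0$ depends only on $m$ and $\epsilon$. Property 4 of Lemma 7 supplies the source.

For LZA, take the scheme $\Psi_0$. Lemma 5 gives $l_{\rm LZA}\ge cn^2/2-O(\Delta)\ge cn^2/3$. ∎

## I Proof of Theorem 10

We use the index function, the standard hard case for one-way communication [12]. Let $K=36\lceil L\rceil$ and $n'=\lfloor n/3\rfloor$. Choose $X_1,\dots,X_{n'}\subseteq[K]$ so that all the sets $X_i$, $[K]\setminus X_i$ and $X_i\mathbin{\triangle}X_{i'}$, for $i\ne i'$, have size at least $K/3$. Such a choice exists because, for uniform random sets, Hoeffding's inequality bounds the failure probability by $n^2e^{-K/18}<1$.

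Let $Y_1,\dots,Y_{n'}$ be independent uniform singletons. Lemma 7 applies, since $K+4\lceil L\rceil\le41L$. By property 3, the root is the only state of $A^*$ that reaches all the others.

Fix a numbering of the states. Breadth-first search discovers every state while scanning the root's row, so its order does not depend on the $Y_j$. Both arrangements of the matrix, with and without breadth-first renumbering, are therefore independent of the $Y_j$.

By the choice of the $X_i$, a fixed instruction for the cell in row $r_i$ and column $(c_j,\mathtt a)$ is true with probability at most $2/3$, independently over $j$. Hence the probability that some row $r_i$ has a $\Psi_0$-description of length at most $n'/2$, in either arrangement, is at most
$$2n\cdot2^{n'/2+1}(2/3)^{n'}=2^{-\Omega(n)}.$$

Averaging over numberings, we can fix the $Y_j$ so that this happens for only a fraction $2^{-\Omega(n)}$ of them. The source of Lemma 7 gives all renumberings of $A^*$ the same probability. With probability $1-o(1)$, both arrangements therefore have cost at least $(n')^2/2$. Lemma 5 gives
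$$l_{\rm LZA}\ge(n')^2/4-O(\Delta)\ge n^2/40.\qquad∎$$
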